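# Approximation Schemes for Broadcasting with Heterogeneous Senders, Heterogeneous Receivers and Doubling Latencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimum-time broadcast and multicast when every processor has its own receiving overhead and its own list of sending times, and every pair of processors has its own latency. Approximation schemes were known for special cases, such as clusters in which only the sending speeds differ. We give a polynomial time approximation scheme under two assumptions. The latencies must form a metric of bounded doubling dimension, and the time a processor needs to send a second message must be within a constant factor of the time it needs to deliver a first one. The second assumption always holds in the heterogeneous postal model. For that model, again with doubling latencies, we obtain running time $f(\epsilon)$ times a fixed polynomial. For general lists of sending times such a running time is impossible unless FPT = W[1].

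## 1 Introduction

The time needed to pass a message from one machine to another has three parts. The sender has to put the message on the network, the network has to carry it, and the receiver has to take it in. In a collection of workstations or an overlay network, all three parts vary from machine to machine. A good *broadcast* schedule, which spreads a message from one source to all processors, has to take all three into account. The same holds for a *multicast*, where only some of the processors need the message.

For identical machines, optimal schedules are known [10]. Banikazemi et al. [2] proposed a model in which only the sending speeds differ, together with the Fastest Node First (FNF) heuristic. Khuller and Kim [11] proved that broadcasting in this model is NP-hard and that FNF is a 1.5-approximation. Khuller, Kim and Woeginger [12] then gave a polynomial time approximation scheme (PTAS). Their paper is our starting point.

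Much less is known once the other two parts vary. The *sender-receiver model* [3] gives each processor a receiving overhead as well. Libeskind-Hadas and Hartline [16] obtained a constant factor when the ratios of receiving to sending overhead are bounded, and an exact algorithm for a fixed number of processor types. Liu, Wang and Guo [17] analyzed FNF in this model. We know of no earlier approximation scheme for it.

The *heterogeneous postal model* of Bar-Noy et al. [4] also has latencies that depend on the pair of processors. They gave an $O(\log k)$-approximation for multicast to $k$ processors in an arbitrary graph. Brosh, Levin and Shavitt [5] studied a similar model for overlay networks. Latencies in such networks are commonly modeled by a low-dimensional distance plus an access delay at each end [6].

A third line of work limits the number of children of a processor instead of its speed [13, 18]. It includes the *freeze-tag problem*. For this problem Arkin et al. [1] gave a PTAS in fixed-dimensional space, and another for weighted stars with equally many robots at every leaf. For stars with unequal numbers of robots they obtained a factor of 14.

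The scheme of [12] rests on the fact that some near-optimal schedule informs all fast processors before any slow one. A single receiving overhead destroys this. Take $2^h$ processors of transmission time 1, the source among them, and one more processor with receiving overhead $h$. Serving the extra processor first gives makespan $h+1$, while serving it last gives at least $2h$. With latencies the order is still less clear, since a fast processor may be far away.

In this paper we treat the three kinds of heterogeneity together. Every processor has an arbitrary receiving overhead and a list of the times at which its successive messages leave. We make two assumptions. The latencies form a metric of bounded doubling dimension, and a processor can send its second message within a constant multiple of the time it needs to deliver its first. Nothing is assumed about how different processors compare.

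Under these assumptions we give a PTAS for broadcast and multicast (Theorem 1). It covers the sender-receiver model without any restriction, the postal model with doubling latencies, and freeze-tag on all weighted stars. For the postal model with doubling latencies we improve the running time to $f(\epsilon)$ times a fixed polynomial (Theorem 2). This improvement is impossible for general lists unless FPT = W[1] (Theorem 3). Theorem 1 also needs some restriction on the metric, because freeze-tag in general metrics is NP-hard to approximate within a factor below $5/3$ [1]. The dependence of our running times on $\epsilon$ is too large for practical use.

Instead of ordering the fast processors, we schedule them with a linear program. A processor that acts on the time scale $2^{-k}$, relative to the optimum, only needs to be placed on a grid of comparable spacing. We can therefore make the solution integral on all but $2^{O(k)}$ processors of that scale. These can inform each other by repeated doubling in time $O(k2^{-k})$, and such terms have a small sum over the fast scales. Thus all fractional processors in a small region can be informed by borrowing a single message for a short time. A structural lemma shows that some near-optimal schedule can lend these messages wherever they are needed, and is delayed only once on each path.

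## 2 Problem Definition

The input has a set $V$ of $n\ge2$ processors, a source $s\in V$, and a set of *terminals* that must receive the message. The other processors may be used as relays. In a broadcast every processor is a terminal. We are also given:

- a *latency* $d(u,v)$ for each pair, symmetric and satisfying the triangle inequality (distance 0 is allowed);
- a *receiving overhead* $r_v$ for each processor, with $r_s=0$;
- a *sending profile* $p_v(1)\le p_v(2)\le\cdots$ for each processor. This is a finite list, possibly empty. The $j$-th message of $v$ can leave $p_v(j)$ time units after $v$ has finished receiving.

All numbers are nonnegative integers, and $N$ denotes the length of the input. We write $\ell_v(j)=r_v+p_v(j)$, with $\ell_v(j)=\infty$ beyond the end of the list. A pair $(v,j)$ with $\ell_v(j)<\infty$ is a *slot* of $v$.

**Definition 1.** *A* schedule *is a tree rooted at $s$ that contains all terminals, with an* arrival time *$a_v$ for each of its processors. We have $a_s=0$. Every other processor $v$ in the tree is* informed *by a slot $(u,j)$ of its parent, no slot is used twice, and*
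$$a_v\ \ge\ a_u+\ell_u(j)+d(u,v). \tag{1}$$
*The slot $(u,j)$ is* released *at time $a_u+\ell_u(j)$. The* completion time *of $v$ is $a_v+r_v$, and the* makespan *is the largest completion time.*

We want a schedule of minimum makespan, and we denote this minimum by OPT. Strict inequality in (1) means waiting, which can always be removed. We make two assumptions, in which $\kappa$ and $\beta\ge1$ are fixed constants.

**(A1)** The latencies have doubling dimension at most $\kappa$. That is, every ball can be covered by $2^\kappa$ balls of half the radius.

**(A2)** For all distinct $u,v\in V\setminus\{s\}$ we have $\ell_u(2)\le\beta\,\big(\ell_u(1)+d(u,v)+r_v\big)$.

A processor with an empty profile satisfies (A2). A processor other than the source that can send exactly once does not.

**Definition 2.** *An instance is* postal *if $p_u(j)=o_u+(j-1)g_u$ for all $u$ and $j$, where the* gap *$g_u$ satisfies $g_u\le o_u+d(u,v)+r_v$ for all $v\notin\{u,s\}$.*

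This is the model of [4] on a complete network with delivery times $o_u+d(u,v)+r_v$. The inequality is the usual requirement that a sender is free again by the time its message is delivered. It implies (A2) with $\beta=2$. Listing $n$ or more slots per processor is enough.

Several other problems are special cases.

- The model of [12], with transmission times $t_u$, is postal with $o_u=g_u=t_u$ and $d=r=0$.
- The sender-receiver model is postal with $d=0$ and arbitrary $r$. Here $g_u$ is the sending overhead, and $o_u$ is $g_u$ plus the common network latency.
- To limit $u$ to $q$ children, we give it a profile of $q$ zeros. In freeze-tag, a site with $q\ge1$ sleeping robots has a profile of $q+1$ zeros.
- For freeze-tag on a star we take $d=0$. A leaf at distance $x$ from the center with $q\ge1$ robots has receiving overhead $x$ and a profile of $q+1$ copies of $x$.

We call $\sigma_u=\ell_u(2)$ the *size* of $u$. Assumption (A2) is used only through the following lemma.

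**Lemma 1.** *Let $s=u_0,u_1,\dots,u_q$ be a path in a schedule of makespan at most 2. Then $\sum_{i=1}^{q-1}\sigma_{u_i}\le4\beta$.*

*Proof.* By (A2) and (1), $\sigma_{u_i}\le\beta(a_{u_{i+1}}-a_{u_i}+r_{u_{i+1}})$. The differences of arrival times sum to at most 2. Since $a_{u_{i+1}}\ge a_{u_i}+r_{u_i}$, the receiving overheads sum to at most $a_{u_q}+r_{u_q}\le2$. ∎

## 3 Approximation Scheme

We may assume that $\epsilon\le1/32$, that $\epsilon$ and $\beta$ are powers of two, and that $\kappa$ is an integer. Logarithms have base 2. We describe a procedure that takes a target $T>0$ and either fails or returns a schedule of makespan at most $(1+21\epsilon)T$. It does not fail if $\mathrm{OPT}\le T$.

We scale so that $T=1$. We delete every processor at distance more than 1 from $s$, and fail if one of them is a terminal. An *$\eta$-net* of a set of processors is a maximal subset whose pairwise distances exceed $\eta$. If $\eta\le1$ is a power of two, then by (A1) an $\eta$-net has at most $(2/\eta)^\kappa$ members.

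Put $\theta=\epsilon/(32\beta)$. Let $\delta=2^{-k_0}$ be the largest power of two below 1 such that
$$28(\kappa+1)\,\delta\log\frac{8}{\theta\delta}\ \le\ \epsilon. \tag{2}$$
Put $Q=(4/\delta)^{\kappa+1}$ and $M=40\beta Q^2$, and let $\eta_0$ be the largest power of two that is at most $\epsilon/(32M)$. Then $\delta\le\epsilon/100$, $M\ge4\beta/\delta+1$ and $\eta_0\le\delta/4$. The numbers $1/\delta$, $M$ and $1/\eta_0$ are bounded by a polynomial in $1/\epsilon$.

A processor $v\ne s$ is *fast* if $\sigma_v\le\delta$, and *slow* otherwise. By Lemma 1, in a schedule of makespan at most 2, a path from the source has at most $4\beta/\delta$ slow processors before its last one.

**Anchor the fast processors:** We first show that, apart from a constant number of exceptions, every fast processor can be given an earlier slot nearby. These are the slots that will be lent.

**Definition 3.** *Let $A$ be a set of processors of a schedule that contains $s$ and is closed under taking parents. A slot of a processor in $A$ is* open *if it does not inform a processor in $A$. The schedule is* anchored at $A$ with tolerance $(x,y)$ *if, for every fast processor $v\notin A$ of the schedule, there is an open slot $(h,j)$ with*
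$$d(h,v)\le x\qquad\text{and}\qquad a_h+\ell_h(j)\le a_v+y .$$
*Such a slot is an* anchor *of $v$.*

Many processors may share an anchor. A path from the source uses at most one open slot, so delaying all open slots delays each processor only once. The second half of the next proof bypasses short subpaths, in the spirit of the rebalancing of wake-up trees in [1].

**Lemma 2.** *If there is a schedule of makespan $T'\le2$, then there is a schedule of makespan at most $T'+3\delta$ that is anchored, with tolerance $(\delta,0)$, at a set $A$ of at most $M$ processors.*

*Proof.* Use a $(\delta/2)$-net to partition $V$ into at most $(4/\delta)^\kappa$ cells of diameter at most $\delta$. Cover $[0,2]$ by at most $3/\delta$ intervals $[i\delta,(i+1)\delta)$. A *box* is a pair consisting of a cell and an interval, so there are at most $Q$ boxes. A processor $v$ of the schedule lies in the box determined by $v$ and $a_v$.

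We grow a subtree $B$, starting from $B=\{s\}$, and mark some of its processors. The *count* of a box is the number of slots $(h,j)$ that are open with respect to $B$, where $j\in\{1,2\}$ and $h$ is a marked processor in the box. While some fast processor $v\notin B$ of the schedule lies in a box of count 0, we mark $v$ and add the path from $s$ to $v$ to $B$.

Such a step closes exactly one slot that was open before. It makes $v$ a leaf of $B$, so the count of its box rises from 0 to 2. Hence the sum of $\min(2,\text{count})$ over all boxes rises by at least 1, and the process stops after at most $2Q$ steps. At the end, every fast processor $v\notin B$ of the schedule has an open slot $(h,j)$, with $h$ marked, such that
$$d(h,v)\le\delta\qquad\text{and}\qquad a_h+\ell_h(j)\le a_v+2\delta. \tag{3}$$

The tree $B$ has at most $2Q$ leaves, but its paths may be long. Call a processor of $B$ *plain* if it is fast, unmarked and has exactly one child in $B$. A *segment* is a maximal path of plain processors whose arrival times lie in the same interval. Let $A$ consist of the processors of $B$ that are not plain, together with the first and last processor of each segment.

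Consider a path in $B$ from $s$ to a leaf. Its processors that are not plain are the source, at most $2Q$ marked ones, at most $2Q$ with several children in $B$, and at most $4\beta/\delta$ slow ones. This is at most $6\beta Q$ in all. A segment begins either after such a processor or where the interval changes, so the path contains at most $7\beta Q$ segments. It therefore contains at most $20\beta Q$ members of $A$, and $|A|\le M$.

We now rewire each segment $u_1,\dots,u_q$ with $q\ge3$. Let $(u_1,j)$ be the slot that informs $u_2$, and let $(u_{q-1},i)$ be the slot that informs $u_q$. Choose $j'\in\{1,2\}\setminus\{j\}$. Let $y$ be the processor informed by $(u_1,j')$, if there is one. Since $u_1$ is plain, $y\notin B$. In the new tree,

- $(u_1,j)$ informs $u_q$,
- $(u_1,j')$ informs $u_2$, and
- $(u_{q-1},i)$ informs $y$, if $y$ exists.

After these changes $A$ is a subtree rooted at $s$. The bypassed paths hang from $A$, and the subtrees outside $B$ hang from $B$. We keep the arrival times in $A$, add $\delta$ to those in $B\setminus A$, and add $3\delta$ to those outside $B$.

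We check (1), writing $a$ for the old times. On an unchanged edge, the child is delayed at least as much as the parent. For $u_q$, (1) follows from the triangle inequality. For $u_2$ it follows from $\ell_{u_1}(j')\le\delta$. For $y$ we use $d(u_1,u_q)\le a_{u_q}-a_{u_1}\le\delta$ and get
$$\begin{aligned}(a_{u_{q-1}}+\delta)+\ell_{u_{q-1}}(i)+d(u_{q-1},y)&\le a_{u_q}+\delta+d(u_q,u_1)+d(u_1,y)\\&\le a_{u_1}+3\delta+d(u_1,y)\ \le\ a_y+3\delta.\end{aligned}$$

It remains to name the anchors. Marked processors belong to $A$, and their slots were not rewired. So for a fast $v\notin B$, the slot in (3) is an anchor. For a bypassed processor $u_m$, the slot $(u_1,j')$ is open and is released by time $a_{u_1}+\delta\le a_{u_m}+\delta$. Also $d(u_1,u_m)\le\delta$, so this slot is an anchor of $u_m$. ∎

**Round each processor at its own scale:** Fix a set $A$ of at most $M$ processors. A processor is *fine* if it is fast and not in $A$. All others, including the source, are *coarse* and have *class* 0. Let $k_1=\max(k_0,\lceil\log n\rceil)$. The class of a fine processor $v$ is the largest $k\in\{k_0,\dots,k_1\}$ with $\sigma_v\le2^{-k}$.

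For $k\ge k_0$ put $\eta_k=\theta2^{-k}$. For each class $k$, including 0, fix an $\eta_k$-net $Z_k$ of $V$. If $v$ has class $k$, we write $\eta(v)=\eta_k$ and choose $z(v)\in Z_k$ within distance $\eta_k$ of $v$. We round the slots of $v$ to
$$L_v(j)=\eta(v)\big(\lceil\ell_v(j)/\eta(v)\rceil+2\big),$$
so that $\ell_v(j)+2\eta(v)\le L_v(j)\le\ell_v(j)+3\eta(v)$.

A *port* is a pair $(z,t)$, where $z\in V$ and $t\in[0,2]$ is a multiple of $\min(\eta_0,\eta_{k_1})$. It is a port *of class $k$* if $z\in Z_k$ and $t$ is a multiple of $\eta_k$. The number of ports of class $k$ is at most
$$m_k=(4/\eta_k)^{\kappa+1}.$$
We say that $(z,t)$ *precedes* $(z',t')$ if $t+d(z,z')\le t'$. This relation is reflexive and transitive.

We work with vectors indexed by ports. Let $e(z,t)$ be the unit vector of a port, and put $e(z,t)=0$ for $t>2$. Let $\mathcal C$ be the convex cone generated by the unit vectors and by the differences $e(z,t)-e(z',t')$ in which $(z,t)$ precedes $(z',t')$.

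Suppose a vector is written as a sum of unit vectors (*supplies*) minus a sum of unit vectors (*demands*). Then it lies in $\mathcal C$ if and only if the demands can be matched to distinct supplies that precede them. One direction is immediate. For the other, the coefficients of the differences form a flow from supplies to demands. This flow can be taken integral, and we decompose it into paths and use transitivity.

**Set up the linear program:** The *options* of a processor $v\ne s$ are the multiples $t$ of $\eta(v)$ with $0\le t\le1+20\epsilon-r_v$. If $v$ is not a terminal, it also has the option $\bot$, meaning that it is not used. We put $b(v,\bot)=0$ and
$$b(v,t)=-e(z(v),t)+\sum_j e\big(z(v),\,t+L_v(j)\big).$$
The source has the single option 0, and $b(s,0)$ is defined without the negative term.

A *pause* is a port $\rho=(z,\tau)$ of class 0 with $\tau+\epsilon\le2$. It stands for a message that is held at $z$ for $\epsilon$ time units, and its vector is $b(\rho)=-e(z,\tau)+e(z,\tau+\epsilon)$. The pause *permits* the option $t\ne\bot$ of a fine processor $v$ if
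$$d(z,v)\le3\delta\qquad\text{and}\qquad\tau+\epsilon\le t .$$

Given a set $R$ of pauses, we delete every option $t\neq\bot$ of a fine processor that no pause in $R$ permits. The program $P(A,R)$ has a variable $x_{v,t}\ge0$ for every remaining option, and the constraints
$$\sum_t x_{v,t}=1\quad(v\in V),\qquad\qquad\sum_{v,t}x_{v,t}\,b(v,t)+\sum_{\rho\in R}b(\rho)\in\mathcal C. \tag{4}$$
With one more variable for each generator of $\mathcal C$, this is a linear program of size polynomial in $N$ and $1/\epsilon$. It depends on $A$ only through the fast members of $A$. A solution is *semi-integral* if the variables of all coarse processors are 0 or 1.

**Lemma 3.** *Suppose that a schedule of makespan at most $1+6\epsilon$ is anchored at $A$ with tolerance $(2\delta,\epsilon)$, and that $|A|\le M$. Then $P(A,R)$ has an integral solution for some $R$.*

*Proof.* Processors outside the schedule take the option $\bot$. For $v$ in the schedule, let $\mu(v)$ be the sum of $\eta(u)$ over the path from $s$ to $v$, with both ends included. We claim that $\mu(v)\le\epsilon$.

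The path has at most $2M$ coarse processors, which contribute at most $\epsilon/16$. A fine processor $u$ of class $k<k_1$ has $2^{-k}<2\sigma_u$. By Lemma 1, those other than $v$ contribute at most $8\beta\theta$, and $v$ contributes at most $\theta$ if it is fine. The processors of class $k_1$ contribute at most $n\theta2^{-k_1}\le\theta$. The total is at most $\epsilon/16+10\beta\theta\le\epsilon$, as claimed.

Let $\Delta_v=0$ for $v\in A$ and $\Delta_v=8\epsilon$ otherwise. Put $t_s=0$. For $v\ne s$, choose a multiple $t_v$ of $\eta(v)$ with
$$a_v+\Delta_v+6\mu(v)-5\eta(v)\ \le\ t_v\ \le\ a_v+\Delta_v+6\mu(v)-4\eta(v).$$
The upper bound holds for $s$ as well. We have $t_v\ge a_v+\Delta_v$ and $t_v+r_v\le1+20\epsilon$, so $t_v$ is an option. If $(u,j)$ informs $v$, then
$$\begin{aligned}t_u+L_u(j)+d(z(u),z(v))&\le a_u+\ell_u(j)+d(u,v)+\Delta_u+6\mu(u)+\eta(v)\\&\le t_v-(\Delta_v-\Delta_u).\end{aligned}\tag{5}$$
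Here $\Delta_v\ge\Delta_u$, because $A$ is closed under taking parents. So the demand of each processor can be matched to the supply of the slot that informs it.

For each fine $v$ in the schedule, take an anchor $(h,j)$ and put $\tau=t_h+L_h(j)$. Then
$$\tau\le a_h+\ell_h(j)+6\epsilon\le a_v+7\epsilon\le t_v-\epsilon .$$
Since $h$ is coarse, $(z(h),\tau)$ has class 0, and $d(z(h),v)\le2\delta+\eta_0\le3\delta$. Thus $(z(h),\tau)$ is a pause that permits $t_v$. Let $R$ be the set of these pauses.

For each pause in $R$, choose one anchor that gave rise to it, and match the demand of the pause to the supply of that anchor. If the anchor informs a processor $w$, rematch $w$ to the supply of the pause. This is possible by (5): the anchor is open, so $w\notin A$ and $\Delta_w-\Delta_h=8\epsilon$. All demands are now matched, and (4) holds. ∎

**Lemma 4.** *In time $N^{O(m_0)}$ we can find a semi-integral solution of $P(A,R)$, or decide that there is none.*

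*Proof.* Choose one option for each processor in some set of coarse processors. The sum of their vectors is supported on the ports of class 0 and has integer entries of absolute value at most $N$. So there are at most $(2N+1)^{m_0}$ such sums. Adding the coarse processors one at a time, dynamic programming finds every attainable total together with a choice of options that attains it. For each total we solve (4) in the remaining variables. ∎

**Leave few fractional processors at each scale:** A processor is *split* if at least two of its variables are positive. We use the standard count of the positive variables in a basic solution, as in [15], separately for each class.

**Lemma 5.** *A semi-integral solution can be turned in polynomial time into one that has at most $m_k$ split processors of class $k$, for every $k\ge k_0$.*

*Proof.* Suppose class $k$ has $n_k$ processors. Require that their variables are nonnegative, sum to 1 for each processor, and give $\sum x_{v,t}b(v,t)$, taken over the class, its current value. These vectors are supported on the ports of class $k$, so there are at most $n_k+m_k$ equations. A basic feasible solution has at most $n_k+m_k$ positive variables, and hence at most $m_k$ split processors. Substituting it for the old values preserves (4). ∎

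**Inform the split processors during the pauses:** We build the final schedule piece by piece. A slot $(u,j)$ of an informed processor *reaches* $(z,t)$ if $a_u+\ell_u(j)+d(u,z)\le t$. It then also reaches everything that $(z,t)$ precedes. The next proof is a chaining argument over nets of decreasing radius. It is related to the geometric wake-up strategies of [1], but it must also account for the sizes of the processors.

**Lemma 6.** *Let $X$ be a set of uninformed fine processors within distance $3\delta$ of $z$, with at most $m_k$ members of each class $k$. Suppose we have an unused slot that reaches $(z,\tau)$. Using only this slot and the first two slots of the members of $X$, we can inform all of $X$ with arrival times at most $\tau+\epsilon$. Of these slots, $|X|+1$ remain unused, and each of them reaches $(z',\tau+\epsilon)$ for every $z'$ with $d(z,z')\le4\delta$. The construction takes polynomial time.*

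*Proof.* The claim is clear if $X$ is empty. Otherwise put $X_{k_0}=X$. For $k=k_0,\dots,k_1$, let $Y_k$ consist of the members of $X_k$ of class $k$ together with a $2^{-k}$-net of $X_k$, and put $X_{k+1}=X_k\setminus Y_k$. By induction, every member of $X_k$ has class at least $k$, and so has size at most $2^{-k}$. The sets $Y_k$ partition $X$, and $|Y_k|\le2m_k$.

Let $Y_{k_0-1}$ consist of the single location $z$. Every member of $Y_k$ is within distance $3\cdot2^{-k}$ of some $y\in Y_{k-1}$. Assign it to one such $y$, and let $G_y$ be the group assigned to $y$. Define
$$\tau_{k_0}=\tau,\qquad\tau_{k+1}=\tau_k+7\cdot2^{-k}(\log m_k+3).$$

We inform $Y_k$ in stage $k$. Before this stage, every $y\in Y_{k-1}$ will own a separate unused slot that reaches $(y,\tau_k)$. For $k=k_0$ this is the given slot.

In stage $k$, arrange each nonempty group $G_y$ as a binary tree with at most $\log m_k+2$ levels. Inform its root by the slot that $y$ owns, and its other members by the first two slots of their parents. Sizes in the group are at most $2^{-k}$ and distances are at most $6\cdot2^{-k}$. Hence all arrival times are at most $\tau_k+7\cdot2^{-k}(\log m_k+2)$. Among the first two slots of the members of $G_y$, exactly $|G_y|+1$ are unused, and each of these reaches every member of $G_y$ by time $\tau_{k+1}$. We give one to each member, which prepares the next stage.

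We have $\log m_k=(\kappa+1)(k+\log(4/\theta))$. Also $\sum_{k\ge k_0}2^{-k}=2\delta$ and $\sum_{k\ge k_0}k2^{-k}=2\delta(k_0+1)$. By (2),
$$\tau_{k_1+1}-\tau\ \le\ 14\delta\Big((\kappa+1)\log\frac8{\theta\delta}+3\Big)\ \le\ \frac\epsilon2+42\delta\ \le\ \epsilon-7\delta .$$
We used $|X|$ of the $2|X|+1$ slots, including the given one. Each of the others is released by time $\tau_{k_1+1}$, within distance $7\delta$ of $z'$. ∎

**Lemma 7.** *From a semi-integral solution of $P(A,R)$ we can compute, in polynomial time, a schedule of makespan at most $1+21\epsilon$.*

*Proof.* Apply Lemma 5. For a split processor $v$, let $t_v$ be its earliest option other than $\bot$ that has a positive variable. Choose a pause $\rho\in R$ that permits $t_v$, and put $v$ in a set $X_\rho$. Writing $z=z(v)$, define
$$b^*(v)=\sum_{j\ge2}e\big(z,\,t_v+L_v(j)\big).$$
For every option $t\ge t_v$,
$$b^*(v)-b(v,t)=\big[e(z,t)-e(z,t+L_v(1))\big]+\sum_{j\ge2}\big[e(z,t_v+L_v(j))-e(z,t+L_v(j))\big].$$
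Each bracket lies in $\mathcal C$. So does $b^*(v)-b(v,\bot)$. We may therefore replace the contribution of every split $v$ to (4) by $b^*(v)$, and the total stays in $\mathcal C$. The total is now a sum of unit supplies and demands, so we can match the demands to distinct supplies that precede them.

Apart from the supplies of the source, we group these units into *jobs* of two sorts.

- A processor $v\ne s$ that is not split and has option $t\ne\bot$ is a job, with the demand and supplies of $b(v,t)$.
- A pause $\rho\in R$ is a job, with the demand and supply of $b(\rho)$ and the supplies of $b^*(v)$ for all $v\in X_\rho$.

Each job has one demand, and all its supplies have strictly later times. We process the jobs in order of the times of their demands. We maintain that each supply of the source or of a processed job is represented by a separate slot that reaches its port. This slot stays unused until the job matched to the supply is processed. The slots of the source have this property at the start.

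The supply matched to the current job belongs to the source or to a job with a strictly earlier demand. So we have an unused slot that reaches the port of the current demand.

If the job is a processor $v$ with option $t$, we inform $v$ by this slot and set $a_v=t+\eta(v)$. Then the slot $(v,j)$ reaches $(z(v),t+L_v(j))$, as required.

If the job is a pause $\rho=(z,\tau)$, we apply Lemma 6 to $X_\rho$. One of the $|X_\rho|+1$ unused slots represents the supply $(z,\tau+\epsilon)$. For each $v\in X_\rho$, another one represents $(z(v),t_v+L_v(2))$. This is valid because $d(z,z(v))\le4\delta$ and $\tau+\epsilon\le t_v$. For $j\ge3$ the slot $(v,j)$ is unused, and it reaches $(z(v),t_v+L_v(j))$ because $a_v\le t_v$.

Terminals do not have the option $\bot$, so all of them are informed. Every informed $v\neq s$ has $a_v\le t+\eta(v)$ for one of its options $t$. Hence $a_v+r_v\le1+21\epsilon$. ∎

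**Theorem 1.** *Fix $\kappa$ and $\beta$. For broadcast and multicast instances that satisfy (A1) and (A2), a schedule of makespan at most $(1+\epsilon)\mathrm{OPT}$ can be found deterministically in time $N^{\mathrm{poly}(1/\epsilon)}$, whenever a schedule exists.*

*Proof.* Given $T$, we try every set $A$ of at most $M$ processors and each of the at most $2^{m_0}$ sets $R$. We run Lemma 4, and if it finds a solution we apply Lemma 7. This takes time $N^{O(M+m_0)}$. If $\mathrm{OPT}\le T$, then some pair $(A,R)$ succeeds by Lemmas 2 and 3.

In the original units, OPT is an integer and is at most $3n$ times the largest number in the input. We try $T=(1+\epsilon)^i/4$ for $i=0,1,\dots$ and stop at the first success. If this happens at $i=0$, the makespan is less than 1, and it becomes 0 when waiting is removed. Otherwise $T<(1+\epsilon)\mathrm{OPT}$, and the makespan is at most $(1+21\epsilon)(1+\epsilon)\mathrm{OPT}$. Dividing $\epsilon$ by a constant finishes the proof. ∎

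The special cases listed in Section 2 give the following.

**Corollary 1.** *There is a PTAS for each of these problems:*

1. *broadcast and multicast in the sender-receiver model, with arbitrary overheads;*
2. *freeze-tag with any number of robots per site, on weighted stars and in metrics of bounded doubling dimension;*
3. *finding a rooted spanning tree of minimum weighted depth in a metric of bounded doubling dimension, where each vertex has its own limit on the number of children and no vertex other than the root has limit exactly 1.*

## 4 The Postal Model

The exponent in Theorem 1 depends on $\epsilon$ for two reasons: the enumeration of $A$, and Lemma 4. For postal instances we can avoid both. We keep the notation of Section 3, with $T=1$ and $\beta=2$. We write $f(\epsilon)$ for any computable bound that depends only on $\epsilon$ and $\kappa$.

**Round the gaps:** Consider the numbers $2^i/a$, where $i$ and $a$ are integers and $1/\epsilon\le a<2/\epsilon$. Consecutive ones have ratio at most $1+\epsilon$. We replace each $g_v$ by the smallest such number that is at least $\max(g_v,\epsilon/n)$, and we increase $o_v$ by the same amount as $g_v$. The instance stays postal, and the slot $(v,j)$ is delayed by at most $j(\epsilon g_v+2\epsilon/n)$, where $g_v$ is the old gap.

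In an optimal schedule we may assume that each processor uses an initial part of its slots. The slot numbers $j$ along a path then sum to at most $n$. If $(u,j)$ informs $v$, then by Definition 2 the completion times of $u$ and $v$ differ by at least $jg_u$. So an optimum of at most 1 grows to at most $1+3\epsilon$.

We define fast and slow processors in this new instance. A slow processor is *dense* if $g_v\le\epsilon\eta_0$. In that case $w_v=\eta_0/g_v$ is an integer, because it is $a$ times a power of two and exceeds $a/2$. For each dense $v$ we increase $o_v$ by less than $\eta_0$, so that $\ell_v(1)$ becomes a multiple of $\eta_0$. The processor stays slow, and the optimum grows by at most $(4\beta/\delta)\eta_0\le\epsilon$.

From now on we work with this instance, and we list $2n/\epsilon+1$ slots for each processor, so that every list extends to time 2. Its schedules are valid for the original instance. If the original optimum is at most 1, the new one is at most $1+4\epsilon$.

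**Guess $A$ by types:** Assign every processor to a point of $Z_0$ within distance $\eta_0$. Two fast processors have the same *type* if they agree in this point, in $\lfloor r_v/\eta_0\rfloor$, in $\lfloor\ell_v(1)/\eta_0\rfloor$, in $g_v$, and in whether they are terminals. Their gaps lie in $[\epsilon/n,\delta]$, so there are at most $f(\epsilon)\log n$ types.

Fix an order within each type. A set $A$ of at most $M$ processors is *canonical* if it meets every type in an initial part. There are at most $(f(\epsilon)\log n+1)^M$ choices for the fast members of a canonical set. This is at most $f(\epsilon)\,n$, for a larger $f$.

**Lemma 8.** *If the optimum is at most $1+4\epsilon$, then $P(A,R)$ has an integral solution for some canonical $A$ and some $R$.*

*Proof.* By Lemma 2, some schedule of makespan at most $1+5\epsilon$ is anchored with tolerance $(\delta,0)$ at a set $A'$ with $|A'|\le M$. There is a permutation $\pi$, made of at most $M$ disjoint transpositions within types, such that $A=\pi(A')$ is canonical. Put $\pi(v)$ in the place of $v$ throughout the schedule. The new tree still contains all terminals.

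Call an edge *touched* if $\pi$ moves one of its ends. Processors of the same type are at distance at most $2\eta_0$, and their values of $r$ and of $\ell(j)$ differ by at most $\eta_0$. So the term $\ell_u(j)+d(u,v)$ in (1) grows by at most $5\eta_0$ on a touched edge, and does not change on other edges. We restore (1) by delaying each arrival by $5\eta_0$ for every touched edge above it.

A path has at most $4M$ touched edges. Hence completion times and release times grow by at most $20M\eta_0+\eta_0\le\epsilon$. Arrival times do not decrease, and distances grow by at most $4\eta_0\le\delta$. The new schedule thus has makespan at most $1+6\epsilon$ and is anchored at $A$ with tolerance $(2\delta,\epsilon)$. Lemma 3 applies. ∎

**Count the slow processors by kinds:** We use the theorem of Lenstra [14] (see also Kannan [9]). It says that a mixed integer linear program with $p$ integer variables can be solved in time bounded by a function of $p$ times a fixed polynomial in its size. Relaxations with few integer variables are a standard tool for approximation schemes [8]. Our rounding step is a form of the observation in [11] that FNF maximizes the number of fractional messages sent.

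**Lemma 9.** *In time $f(\epsilon)N^{O(1)}$ we can find a semi-integral solution of $P(A,R)$, or conclude that it has no integral solution.*

*Proof.* We divide the coarse processors into *kinds*.

- The source and each fast member of $A$ form kinds of their own.
- Two slow processors that are not dense have the same kind if they have the same options and the same vector for each option.
- Two dense processors have the same kind if they have the same options, the same $z(v)$, and the same value of $\min(L_v(1),3)$.

A slow processor that is not dense has $g_v>\epsilon\eta_0$, so the entries of its vectors are integers between $-1$ and $1/\epsilon+1$. It follows that there are at most $f(\epsilon)$ kinds.

For each kind $H$ and each of its options $t$, we require $y_{H,t}=\sum_{v\in H}x_{v,t}$ to be an integer. This adds $f(\epsilon)$ integer variables to (4). If the resulting program is infeasible, then $P(A,R)$ has no integral solution. Otherwise we take a solution and, within each kind $H$, give each option $t$ to exactly $y_{H,t}$ processors. If $H$ is not dense, any such assignment leaves the sum in (4) unchanged.

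If $H$ is dense, we sort it by nonincreasing $w_v$ and hand out the options in increasing order, with $\bot$ last. Writing $z=z(v)$ and $L=L_v(1)$, we have
$$b(v,t)=-e(z,t)+e(z,t+L)+w_v\sum_{i\ge1}e(z,t+L+i\eta_0).$$
The first two terms, summed over $H$, depend only on the numbers $y_{H,t}$. At a port $(z,\tau)$ of class 0, the third term sums to
$$\sum_{v\in H}w_v\xi_v,\qquad\text{where}\quad\xi_v=\sum_{t\le\tau-L-\eta_0}x_{v,t}.$$
The numbers $\xi_v$ lie in $[0,1]$, and their sum is an integer $Y$ determined by the $y_{H,t}$. So this expression is at most the sum of the $Y$ largest values $w_v$, which is what the sorted assignment gives. No coordinate of the sum in (4) decreases, and the sum stays in $\mathcal C$. ∎

**Theorem 2.** *Fix $\kappa$. For postal broadcast and multicast instances that satisfy (A1), a schedule of makespan at most $(1+\epsilon)\mathrm{OPT}$ can be found deterministically in time $f(\epsilon)N^{O(1)}$.*

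*Proof.* Given $T$, we round the gaps and try all choices for the fast members of a canonical $A$ and all sets $R$. For each we apply Lemma 9 and, if it succeeds, Lemma 7. By Lemma 8, some choice succeeds when $\mathrm{OPT}\le T$. We search for $T$ as in Theorem 1. ∎

## 5 Hardness for General Profiles

Theorem 2 does not extend to all the instances of Theorem 1.

**Theorem 3.** *Unless FPT = W[1], no algorithm finds a $(1+\epsilon)$-approximate broadcast schedule for general profiles in time $f(\epsilon)N^{O(1)}$ with $f$ computable. This holds even if $d=0$ and $\beta=1$.*

*Proof.* We reduce from Multicolored Clique, which is W[1]-hard with the number of colors as parameter [7]. We are given a graph on the vertices $1,\dots,\nu$, properly colored with $k$ colors, and ask for a clique with one vertex of each color.

We first apply a standard encoding by vectors. There is one coordinate for each color, one for each unordered pair of colors, and two coordinates $(i,j,+)$ and $(i,j,-)$ for each ordered pair of distinct colors.

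- A vertex $x$ of color $i$ gives a vector with 1 in coordinate $i$. For every $j\ne i$ it has $x$ in $(i,j,+)$ and $\nu-x$ in $(i,j,-)$.
- An edge between $x$ of color $i$ and $y$ of color $j$ gives a vector with 1 in coordinate $\{i,j\}$. It has $\nu-x$ in $(i,j,+)$, $x$ in $(i,j,-)$, $\nu-y$ in $(j,i,+)$ and $y$ in $(j,i,-)$.

All other entries are 0. The target $c$ has $\nu$ in the signed coordinates and 1 in the others. Let $q=k+\binom k2$. Suppose at most $q$ vectors have sum at least $c$. They must consist of one vertex per color and one edge per pair of colors, and the signed coordinates force the edges to end at the chosen vertices. Conversely, a clique gives exactly $q$ vectors with sum $c$.

Number the coordinates $1,\dots,h$, where $h=O(k^2)$, and put $W=\nu+2$. We build a broadcast instance with $d=0$.

- Each vector $u$ gives a processor with receiving overhead 0. Its profile has entries in $\{h+1,\dots,2h\}$, and for each $i$ exactly $iW+u_i$ of them are at most $h+i$.
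- There are *sinks* with empty profiles and receiving overheads in $\{1,\dots,h\}$. For each $i$, exactly $qiW+c_i$ of them have overhead at least $h+1-i$.
- The profile of the source has $q$ zeros followed by $n$ copies of $2h+1$.

The prescribed counts increase with $i$, so the instance is well defined, and it has polynomial size. The first two entries of each vector processor are equal, so (A2) holds with $\beta=1$. To meet the makespan $2h+1$, a sink with overhead $h+1-i$ must have arrival time at most $h+i$.

If there is a clique, the source informs its $q$ vector processors at time 0. By time $h+i$ they release $qiW+c_i$ slots, which serve the sinks in order of their deadlines. The source informs the remaining vector processors at time $2h+1$.

Conversely, take a schedule of makespan at most $2h+1$ without waiting. Let $U$ be the set of vectors whose processors have arrival time 0, so that $|U|\le q$. Every other vector processor has arrival time at least $h+1$ and releases no slot before time $2h+2$. Counting the slots available to sinks by time $h+i$ gives
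$$qiW+c_i\ \le\ (q-|U|)+\sum_{u\in U}(iW+u_i)\ \le\ qiW+\sum_{u\in U}u_i .$$
So the vectors in $U$ have sum at least $c$, and there is a clique.

Since OPT is an integer, an approximation with $\epsilon=1/(2h+2)$ decides whether $\mathrm{OPT}\le2h+1$. This $\epsilon$ depends only on $k$. ∎
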